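# Minimax estimation of distributions of order statistics with product form in growing dimension

Claude

*Autonomous unpublished manuscript*

ABSTRACT:
We study the estimation, from $n$ independent observations, of a density on the simplex $0\le x_1\le\dots\le x_d\le 1$ which is a product of $d$ univariate functions. The logarithms of the factors belong to a Sobolev ball of integer order $r$ and radius $\kappa$. For fixed $d$ and $r>d$, Butucea, Delmas, Dutfoy and Fischer obtained the rate $d\,n^{-2r/(2r+1)}$ in probability for the Kullback-Leibler divergence.

We determine how the optimal rate depends on the dimension. For $r\ge5$, $n\ge\sqrt d$ and $\kappa$ above a constant depending only on $r$, the minimax Kullback-Leibler risk is of order
$$\frac dn\,\min\left\{(n/d^2)^{1/3},\ (n/d^2)^{1/(2r-1)},\ n^{1/(2r+1)}\right\},$$
with constants free of $n$ and $d$. The earlier rate is therefore optimal only when $n$ is at least of order $d^{2r+1}$. For $r\ge5$ and any $\kappa>0$, the minimax risk tends to zero as $d\to\infty$ if and only if $n/\sqrt d\to\infty$.

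The upper bound holds for every $\kappa$, and it extends to $r=3,4$ for larger samples. It is attained by a mixture over finite nets which uses neither $r$ nor $\kappa$. We make no claim about the cost of computing this estimator.

## 1 INTRODUCTION

Reliability studies often involve quantities which are ordered by nature, such as the depth and the length of a flaw, or the dates at which a component reaches successive stages of wear. A joint model for them has to respect the ordering, and it must usually be fitted on few observations. When there are many stages, one needs to know how the required sample size grows with their number.

In this paper we consider random vectors $X=(X_1,\dots,X_d)$ with $0\le X_1\le\dots\le X_d\le1$, whose density is proportional to $\exp(\sum_i\ell_i(x_i))$ on this set. Product forms of this kind arise as maximum entropy distributions of order statistics with given marginals, see (Butucea et al. 2018a).

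Their estimation was studied in (Butucea et al. 2015), where the exponential series method of (Barron & Sheu 1991) is adapted to the simplex. Theorem 3.1 of that paper assumes that $d$ is fixed and that $\ell_i$ has Sobolev regularity $r_i>d$. Under growth conditions on the polynomial degrees $m_i$, it bounds the Kullback-Leibler loss of the maximum likelihood estimator by $O_p(\sum_i(m_i^{-2r_i}+m_i/n))$. For a common regularity $r$ and the best degrees, this is $O_p(d\,n^{-2r/(2r+1)})$. The proof, for weighted Sobolev spaces, and an adaptive version appear in (Butucea et al. 2018b), still with $r_i>d$. These results do not control how the constants depend on $d$.

The rate $d\,n^{-2r/(2r+1)}$ is also the usual one in additive regression. We refer to (Stone 1985) for fixed $d$, and to (Ferrere et al. 2026) for growing $d$ when the design density is bounded above and below on the cube. An ordered vector is far from this situation. Its neighbouring coordinates differ by about $1/d$, so changes of opposite signs in neighbouring functions $\ell_i$ almost cancel.

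We show that this cancellation lowers the minimax risk. For $r\ge5$, a large enough Sobolev ball and $n\ge\sqrt d$, we give matching non-asymptotic bounds. The rate has three regimes, separated by $n=d^2$ and $n=d^{2r+1}$. In the first one it equals $d^{1/3}n^{-2/3}$, so the density can be estimated from far fewer observations than it has factors.

The estimator is the progressive mixture of (Barron 1987) and (Yang & Barron 1999). For fixed $d$, their general theory already gives the rate in $n$, and our contribution is the dependence on $d$. It rests on three variance inequalities for additive functions of $X$, and on a density in the model under which a positive fraction of the coordinates remain spread out as $d$ grows.

We proceed as follows. Section 2 describes the model and Section 3 states the results. The variance inequalities are established in Section 4. Sections 5 and 6 contain the proofs of the upper and lower bounds.

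## 2 DISTRIBUTIONS OF ORDER STATISTICS WITH PRODUCT FORM

Let $d\ge2$ and $\triangle=\{x\in[0,1]^d;\ x_1\le\dots\le x_d\}$. We set $x_0=0$, $x_{d+1}=1$ and $i^*=d+1-i$. For a family $\ell=(\ell_1,\dots,\ell_d)$ of continuous functions on $[0,1]$, let
$$f_\ell(x)=\frac1Z\exp\Big(\sum_{i=1}^d\ell_i(x_i)\Big)\mathbf 1_\triangle(x),$$
with $Z=Z(\ell)$ the normalizing constant. On the Sobolev space $W_r^2$ of $[0,1]$ we use the norm $\|\varphi\|_{(r)}=\sum_{k=0}^r\|\varphi^{(k)}\|_{L^2}$. For an integer $r\ge3$ and $\kappa>0$, we consider the convex set
$$\mathcal K_r(\kappa)=\{\ell;\ \|\ell_i\|_{(r)}\le\kappa\text{ for all }1\le i\le d\}.$$
Since $\|\varphi\|_\infty\le\|\varphi\|_{L^2}+\|\varphi'\|_{L^2}$, the functions $\ell_i,\ell_i',\ell_i''$ are continuous and bounded by $\kappa$. Throughout, $C$ and $c$ denote positive constants depending only on $r$ and $\kappa$.

We write $D(f\|g)=\int f\log(f/g)$ and $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, and recall that $H^2\le D$. For $\delta=(\delta_1,\dots,\delta_d)$, let $F_\delta(x)=\sum_i\delta_i(x_i)$. The first two derivatives of $s\mapsto\log Z(\ell+s\delta)$ are the mean and the variance of $F_\delta$ under $f_{\ell+s\delta}$. Hence
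$$D(f_\ell\|f_{\ell+\delta})=\int_0^1(1-s)\operatorname{Var}_{\ell+s\delta}(F_\delta)\,ds,\qquad
\mathbb E_{\ell+\delta}F_\delta-\mathbb E_\ell F_\delta=\int_0^1\operatorname{Var}_{\ell+s\delta}(F_\delta)\,ds.\tag{1}$$

Set $U_0=V_{d+1}=1$ and, for $1\le i\le d$ and $0<t<1$,
$$U_i(t)=\int_0^te^{\ell_i}U_{i-1},\qquad V_i(t)=\int_t^1e^{\ell_i}V_{i+1},\qquad \bar h_i=\frac{U_i'}{U_i},\qquad h_i=-\frac{V_i'}{V_i}.$$
Let $f_i$ be the density of $X_i$ and $p_k(t)=\mathbb P(X_k\le t<X_{k+1})$. Integrating out the other coordinates gives
$$p_k=\frac{U_kV_{k+1}}Z,\qquad f_i=\frac{U_{i-1}e^{\ell_i}V_{i+1}}Z=h_i\,p_{i-1}=\bar h_i\,p_i.\tag{2}$$
By a telescoping product, we also have in the interior of $\triangle$:
$$f_\ell(x)=\prod_{i=1}^dh_i(x_i)\exp\Big(-\int_{x_{i-1}}^{x_i}h_i\Big).\tag{3}$$

Remark 2.1. Formula (3) is the form of the maximum entropy density in (Butucea et al. 2018a). It shows that $X$ is a Markov chain with hazard rates $h_i$, and that the variables $\xi_i=\int_{X_{i-1}}^{X_i}h_i$ are independent standard exponentials. The reflection $x\mapsto(1-x_d,\dots,1-x_1)$ preserves the model and exchanges $(U_i,\bar h_i)$ with $(V_{i^*},h_{i^*})$. This is the symmetry used below.

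## 3 ESTIMATION OF $f_\ell$ BY A MIXTURE OF EXPONENTIAL MODELS

Let $X^1,\dots,X^n$ be independent with density $f_\ell$. We define the rate
$$\rho=\rho_r(n,d)=\begin{cases}d^{1/3}\,n^{-2/3}&\text{if }n\le d^2,\\[2pt] d^{\frac{2r-3}{2r-1}}\,n^{-\frac{2r-2}{2r-1}}&\text{if }d^2\le n\le d^{2r+1},\\[2pt] d\,n^{-\frac{2r}{2r+1}}&\text{if }n\ge d^{2r+1}.\end{cases}$$
It equals the minimum displayed in the abstract. We also set
$$n_r(d)=\sqrt d\ \text{ for }r\ge5,\qquad n_4(d)=\sqrt d\,\log^9(2d),\qquad n_3(d)=d^7.$$

When $n\ge n_r(d)$, Proposition 5.2 below provides a finite set of densities $\mathcal G_{r,\kappa}$ which does not depend on the data. Let $\pi$ be the mixture of the uniform distributions on the sets $\mathcal G_{r,K}$, with weights proportional to $2^{-r-K}$, over all integers $r\ge3$ and $K\ge1$ such that $n\ge n_r(d)$. The estimator is
$$\hat f_n=\frac1{n+1}\sum_{k=0}^n\hat f^{(k)},\qquad \hat f^{(k)}(x)=\frac{\sum_g\pi(g)\,g(x)\prod_{j\le k}g(X^j)}{\sum_g\pi(g)\prod_{j\le k}g(X^j)}.$$

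**Theorem 3.1.** *Let $r\ge3$ and $\kappa>0$. There exists $C=C(r,\kappa)$ such that for all $d\ge2$ and $n\ge n_r(d)$:*
$$\sup_{\ell\in\mathcal K_r(\kappa)}\mathbb E_\ell\,D(f_\ell\|\hat f_n)\le C\,\rho_r(n,d).$$

**Theorem 3.2.** *Let $r\ge3$ and $\kappa>0$. There exist $\kappa_r$, depending only on $r$, and $c=c(r,\kappa)>0$ with the following property. Let $d\ge2$ and $n\ge\sqrt d$, and assume that $n\le d^2$ or $\kappa\ge\kappa_r$. Then every density estimator $\tilde f_n$ satisfies:*
$$\sup_{\ell\in\mathcal K_r(\kappa)}\mathbb P_\ell\Big(H^2(f_\ell,\tilde f_n)\ge c\,\rho_r(n,d)\Big)\ge0.15.$$

Thus, for $\kappa\ge\kappa_r$ and $n\ge n_r(d)$, the minimax risk is of order $\rho_r(n,d)$ for both losses $D$ and $H^2$.

**Corollary 3.3.** *Let $r\ge5$, $\kappa>0$, and let $d\to\infty$ with $n=n(d)$. The minimax Kullback-Leibler risk over $\mathcal K_r(\kappa)$ tends to $0$ if and only if $n/\sqrt d\to\infty$.*

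*Proof.* The condition is sufficient since $\rho\le d^{1/3}n^{-2/3}$. Conversely, suppose that $n\le K\sqrt d$ along a subsequence, with $K\ge1$. The minimax risk is non-increasing in $n$. For large $d$, Theorem 3.2 with sample size $\lceil K\sqrt d\rceil\le d^2$ bounds it away from zero. ∎

Remark 3.4. Theorem 3.1 covers every density of Theorem 3.1 in (Butucea et al. 2015), with $r=\min_ir_i$, because $r_i>d$ implies $r\ge3$. For fixed $d$ it gives the same optimized rate, now in expectation and without the condition $r>d$. When $d$ varies, we have
$$\frac{\rho_r(n,d)}{d\,n^{-2r/(2r+1)}}\le\min\Big\{1,\ \big(n/d^{2r+1}\big)^{2/(4r^2-1)}\Big\}.$$
For instance, if $n=d$ and $r\ge5$, the expression $d\,n^{-2r/(2r+1)}$ diverges, whereas the minimax risk is of order $d^{-1/3}$.

Remark 3.5. The estimator $\hat f_n$ is not the maximum likelihood estimator of (Butucea et al. 2015), and it need not have a product form. If $r$ and $\kappa$ are known, the element of $\mathcal G_{r,\kappa}$ closest to $\hat f_n$ in Hellinger distance does have a product form. By the triangle inequality, it satisfies the bound of Theorem 3.1 for the loss $H^2$.

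## 4 VARIANCE OF ADDITIVE FUNCTIONS ON $\triangle$

In this section $\ell\in\mathcal K_r(\kappa)$ with $r\ge3$, and $X$ has density $f_\ell$. The spacings are $S_i=X_i-X_{i-1}$ for $1\le i\le d+1$.

### 4.1 *Hazard rates and spacings*

**Lemma 4.1.** *For $1\le i\le d$ and $0<t<1$, we have:*
$$e^{-\kappa}\le\frac{t\,\bar h_i(t)}{i}\le e^\kappa,\qquad e^{-\kappa}\le\frac{(1-t)\,h_i(t)}{i^*}\le e^\kappa,\tag{4}$$
$$-(\log U_i)''(t)\le(1+\kappa)\frac i{t^2},\qquad-(\log V_i)''(t)\le(1+\kappa)\frac{i^*}{(1-t)^2}.\tag{5}$$

*Proof.* By symmetry it is enough to treat $U_i$. Let $v$ be smooth with $v(0)=0$. We apply the divergence theorem on $\{0\le x_1\le\dots\le x_i\le t\}$ to the field $(v(x_j))_{j\le i}\exp(\sum_{j\le i}\ell_j(x_j))$. Only the face $x_i=t$ carries a flux, which equals $v(t)U_i'(t)$. Hence $v(t)\bar h_i(t)$ is a weighted average of $\sum_{j\le i}(v'+v\ell_j')(x_j)$.

For $v(x)=(e^{\kappa x}-1)/\kappa$, each term is at least $1$ and $v(t)\le te^\kappa$. For $v(x)=(1-e^{-\kappa x})/\kappa$, each term is at most $1$ and $v(t)\ge te^{-\kappa}$. This proves (4).

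Next, write $U_i(t)=t^i\int\exp(\sum_{j\le i}\ell_j(ty_j))\,dy$, where the integral is over $0\le y_1\le\dots\le y_i\le1$. The second derivative of the logarithm of this integral is a variance plus an average of $\sum_jy_j^2\ell_j''(ty_j)$. It is therefore at least $-\kappa i$, which gives (5). ∎

**Lemma 4.2.** *We have $\mathbb ES_i^4\le Cd^{-4}$ for $1\le i\le d+1$. For $1\le i\le d$, we have $\mathbb EX_i^2\le C(i/d)^2$, and if $i\ge3$, $\mathbb EX_i^{-2}\le C(d/i)^2$. The last two bounds also hold with $(X_i,i)$ replaced by $(1-X_i,i^*)$.*

*Proof.* If $i\le d/2+1$, then (4) gives $S_i\le2e^\kappa\xi_i/d$. The other spacings are handled by symmetry. The bound on $X_i=S_1+\dots+S_i$ follows from Minkowski's inequality.

By (4), the Gamma variable $\Gamma_i=\xi_1+\dots+\xi_i$ satisfies
$$\Gamma_i\le-e^\kappa d\log(1-X_i)\le e^\kappa d\,\frac{X_i}{1-X_i}.$$
Thus $1/X_i\le1+e^\kappa d/\Gamma_i$. We conclude using $\mathbb E\Gamma_i^{-2}=1/((i-1)(i-2))$ and symmetry. ∎

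### 4.2 *Scores*

Let $\delta_1,\dots,\delta_d$ be of class $C^2$. We set $F=F_\delta(X)$, $\bar F=F-\mathbb EF$ and $\sigma^2=\operatorname{Var}(F)$. A dot denotes the derivative at $s=0$ when $\ell$ is replaced by $\ell+s\delta$. We define
$$u_i=\dot f_i/f_i,\qquad a_i=\dot h_i/h_i,\qquad\bar a_i=\dot{\bar h}_i/\bar h_i.$$
These functions are bounded, since $|\dot U_i/U_i|$ and $|\dot V_i/V_i|$ are at most $\sum_j\|\delta_j\|_\infty$. The next lemma is a Markov chain version of the hazard formula for Fisher information of (Efron & Johnstone 1990).

**Lemma 4.3.** *We have $u_i(X_i)=\mathbb E[\bar F\mid X_i]$, so that $\int u_i^2f_i\le\sigma^2$. Furthermore:*
$$\sum_{i=1}^d\int a_i^2f_i=\sum_{i=1}^d\int\bar a_i^2f_i=\sigma^2.$$

*Proof.* The first claim follows from $\dot f_\ell=\bar Ff_\ell$. Differentiating the logarithm of (3) gives $\bar F=\sum_iM_i$, with
$$M_i=a_i(X_i)-\int_{X_{i-1}}^{X_i}a_ih_i.$$
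Given $X_1,\dots,X_{i-1}$, we can write $M_i=\Phi'(\xi_i)-\Phi(\xi_i)$ with $\Phi$ Lipschitz, $\Phi(0)=0$ and $\Phi'(\xi_i)=a_i(X_i)$. For a standard exponential variable $\xi$, integration by parts gives $\mathbb E\Phi(\xi)=\mathbb E\Phi'(\xi)$ and $\mathbb E\Phi^2(\xi)=2\,\mathbb E(\Phi\Phi')(\xi)$. So the $M_i$ are martingale differences with $\mathbb EM_i^2=\mathbb Ea_i(X_i)^2$. The identity for $\bar a_i$ follows by symmetry. ∎

### 4.3 *Three variance inequalities*

We associate with $\delta$ the primitives $\Delta_i(t)=\int_0^t\delta_i$, and the unique family of functions $W=(W_i)$ such that
$$W_0=W_{d+1}=0,\qquad W_{i+1}-2W_i+W_{i-1}=\delta_i\quad\text{for }1\le i\le d.\tag{6}$$
For a family of functions, $\|\cdot\|$ is the largest of their supremum norms, and derivatives are taken componentwise.

**Proposition 4.4.** *For all $\ell\in\mathcal K_r(\kappa)$ and all $\delta$ of class $C^2$, the variance $\sigma^2=\operatorname{Var}_\ell(F_\delta)$ satisfies:*
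$$\sigma^2\le C\Big(\frac{\|\delta'\|\,\|W'\|}d+\frac{(\|W'\|+\|W''\|)^2}{d^2}\Big),\tag{7}$$
$$\sigma^2\le C\,\frac{\|W'\|^2}d,\tag{8}$$
$$\sigma^2\le C\big(d\,\|\delta\|^2+d^3\|\Delta\|^2\big).\tag{9}$$

*Proof of (7).* Summing by parts in (6), we get
$$F=\sum_{i=1}^dT_i-W_1(0)-W_d(1),\qquad T_i=W_i(X_{i+1})-2W_i(X_i)+W_i(X_{i-1}).\tag{10}$$
Let $Q=\sum_{i=1}^{d+1}S_i^2$. Lemma 4.2 gives $(\mathbb EQ^2)^{1/2}\le C/d$. By Taylor's formula, $\sum_iT_i$ differs from $\sum_iW_i'(X_i)(S_{i+1}-S_i)$ by at most $\|W''\|Q$.

As a function of $x_i$, the product $S_iS_{i+1}$ has derivative $S_{i+1}-S_i$ and vanishes at both ends of $[x_{i-1},x_{i+1}]$. Integrating by parts in $x_i$ yields
$$\mathbb E\big[\bar F\,W_i'(X_i)(S_{i+1}-S_i)\big]=-\mathbb E\Big[S_iS_{i+1}\Big((\delta_i'W_i')(X_i)+\bar F\,(W_i''+\ell_i'W_i')(X_i)\Big)\Big].$$
Since $\sigma^2=\sum_i\mathbb E[\bar FT_i]$ and $\sum_iS_iS_{i+1}\le Q$, we obtain
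$$\sigma^2\le\frac Cd\Big(\|\delta'\|\,\|W'\|+\sigma\big(\|W'\|+\|W''\|\big)\Big).$$
This implies (7). ∎

*Proof of (8).* We have
$$T_i=\int_0^1W_i'(t)\big(\mathbf 1_{\{X_i\le t<X_{i+1}\}}-\mathbf 1_{\{X_{i-1}\le t<X_i\}}\big)\,dt,$$
and thus $\sigma^2=\sum_i\int W_i'\,(\dot p_i-\dot p_{i-1})$. By (2),
$$\dot p_i-\dot p_{i-1}=u_i\,(p_i-p_{i-1})-\bar a_i\frac{f_i}{\bar h_i}+a_i\frac{f_i}{h_i}.$$
By (4) and Lemma 4.2, both $\int f_i/\bar h_i^2$ and $\int f_i/h_i^2$ are at most $C/d^2$. The Cauchy-Schwarz inequality and Lemma 4.3 then give
$$\sigma^2\le\sigma\,\|W'\|\Big(\frac C{\sqrt d}+\sum_{i=1}^d\sqrt{J_i}\Big),\qquad J_i=\int\frac{(p_i-p_{i-1})^2}{f_i}.$$
It is therefore enough to prove that
$$J_i\le\frac C{d^2}\Big(\frac1i+\frac1{i^*}\Big),\tag{11}$$
since this implies $\sum_i\sqrt{J_i}\le C/\sqrt d$.

Let $R=U_iV_i/Z$ and $\tau(t)=t(1-t)$. We have $(\log R)'=\bar h_i-h_i$ and $f_i=e^{-\ell_i}h_i\bar h_iR$. By (4), $\tau h_i\bar h_i/(ii^*)$ lies between $e^{-2\kappa}$ and $e^{2\kappa}$. Consequently,
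$$ii^*J_i=ii^*\int\frac{e^{-\ell_i}R'(\log R)'}{h_i\bar h_i}\le C\int\tau R'(\log R)',\qquad ii^*R\le C\tau f_i.$$
The function $R$ is $C^2$ on $[0,1]$ and vanishes at $0$ and $1$. Two integrations by parts give
$$\int\tau R'(\log R)'=-\int\tau R\,(\log R)''-2\int R.$$
Using (5) and then Lemma 4.2, we get
$$(ii^*)^2J_i\le C\,\mathbb E\big[i\,(1-X_i)^2+i^*X_i^2\big]\le C\,\frac{ii^*(i+i^*)}{d^2},$$
which is (11). ∎

*Proof of (9).* The indices $i\le2$ and $i\ge d-1$ contribute at most $4\|\delta\|$ to $\sigma$. We may thus assume that $\delta_i=0$ for these indices, and sums below run over $3\le i\le d-2$. For such $i$, both $f_i$ and $f_i'$ vanish at $0$ and $1$.

Let $v_i=u_i-\delta_i$. By (2), $v_i=\dot U_{i-1}/U_{i-1}+\dot V_{i+1}/V_{i+1}-\dot Z/Z$, so that
$$v_i'=\bar a_{i-1}\bar h_{i-1}-a_{i+1}h_{i+1}.$$
An integration by parts gives
$$\sigma^2=\sum_i\int\delta_iu_if_i=\sum_i\int\delta_i^2f_i-\sum_i\int\Delta_i\,(v_i'f_i+v_if_i').\tag{12}$$

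We first bound the terms containing $v_i'$. By (2), $h_{i+1}f_i=\bar h_if_{i+1}$. By (4) and Lemma 4.2, $\int\bar h_i^2f_{i+1}\le Cd^2$. Lemma 4.3 then yields
$$\sum_i\int|a_{i+1}|\,h_{i+1}f_i\le Cd\sum_i\Big(\int a_{i+1}^2f_{i+1}\Big)^{1/2}\le Cd^{3/2}\sigma.$$
The terms containing $\bar a_{i-1}$ are symmetric.

For the terms containing $f_i'$, we use $\int f_i''=0$, (2), (5) and Lemma 4.2:
$$\int\frac{(f_i')^2}{f_i}=-\int f_i\,(\log f_i)''\le C\,\mathbb E\Big[\frac i{X_i^2}+\frac{i^*}{(1-X_i)^2}\Big]\le Cd^2\Big(\frac1i+\frac1{i^*}\Big).$$
Since $(\int v_i^2f_i)^{1/2}\le\sigma+\|\delta\|$, we get $\sum_i\int|v_if_i'|\le Cd^{3/2}(\sigma+\|\delta\|)$.

Inserting these bounds in (12) gives $\sigma^2\le d\|\delta\|^2+Cd^{3/2}\|\Delta\|(\sigma+\|\delta\|)$, which implies (9). ∎

## 5 PROOF OF THE UPPER BOUND

### 5.1 *Partitions of the parameter set*

We use the following result of (Birman & Solomjak 1967). For an integer $q\ge1$ and $A,\eta>0$, the ball $\{\|\varphi\|_{(q)}\le A\}$ can be partitioned into at most $\exp(C_q(A/\eta)^{1/q})$ sets of diameter at most $\eta$ in supremum norm. We combine it with a Faber-Schauder expansion in the index $i$.

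**Lemma 5.1.** *Let $s\in\{1,2\}$, $q=r-s\ge3$ and $\eta>0$. There is a partition of $\mathcal K_r(\kappa)$ into $M$ cells, with*
$$\log M\le Cd\,\min(\eta^{-1/q},\eta^{-1/2}),$$
*such that $\|W^{(s)}\|\le C\eta$ whenever $W$ is associated by (6) with the difference of two elements of one cell. For $q=2$, the same holds with $\log M\le Cd\,\eta^{-1/2}\log^{3/2}(2d)$.*

*Proof.* Choose the integer $L$ with $d+1\le2^L\le2d$, and extend all families by $0$ for $d<i<2^L$. Let $\widetilde W$ solve (6) on $\{0,\dots,2^L\}$ with zero boundary values. Then $W_i=\widetilde W_i-i\widetilde W_{d+1}/(d+1)$, so $\|W^{(s)}\|\le2\|\widetilde W^{(s)}\|$.

Each index $0<i<2^L$ is an odd multiple of a unique power of two $b$, which we call its level. There are at most $d/b$ indices of level $b$. For these we set
$$\gamma_i(\delta)=\frac12\sum_{|k|<b}(b-|k|)\,\delta_{i+k},\qquad\text{so that}\qquad\widetilde W_i=\frac{\widetilde W_{i-b}+\widetilde W_{i+b}}2-\gamma_i(\delta).$$
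Induction from the highest level to the lowest gives
$$\|\widetilde W^{(s)}\|\le\sum_b\ \max_{i\text{ of level }b}\|\gamma_i(\delta)^{(s)}\|_\infty.\tag{13}$$
Moreover, $\gamma_i$ is linear and $\|\gamma_i(\ell)\|_{(r)}\le\kappa b^2/2$ on $\mathcal K_r(\kappa)$.

Assume that $q\ge3$ and let $\beta=\max(1,\sqrt\eta)$. The levels $b<\beta$ contribute at most $\sum_{b<\beta}\kappa b^2\le2\kappa\eta$ to (13), for any difference of two elements of $\mathcal K_r(\kappa)$. For each index $i$ of level $b\ge\beta$, we partition $\mathcal K_r(\kappa)$ according to the value of $\gamma_i(\ell)^{(s)}$, with diameter $\eta\sqrt{\beta/b}$. In the common refinement of these partitions, the levels $b\ge\beta$ contribute at most $4\eta$ to (13). Since $5/(2q)<1$, we have
$$\log M\le C\sum_{b\ge\beta}\frac db\Big(\frac{b^{5/2}}{\eta\beta^{1/2}}\Big)^{1/q}\le C\,\frac d\beta\Big(\frac{\beta^2}\eta\Big)^{1/q},$$
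which is the stated bound.

If $q=2$, we use the diameter $\eta/L$ at each of the $L$ levels. This gives $\log M\le C\sum_b(d/b)(b^2L/\eta)^{1/2}=CL^{3/2}d\,\eta^{-1/2}$. ∎

### 5.2 *Nets for the Kullback-Leibler divergence*

**Proposition 5.2.** *Let $r\ge3$, $\kappa>0$ and $n\ge n_r(d)$. There is a finite set $\mathcal G_{r,\kappa}\subset\{f_\ell;\ \ell\in\mathcal K_r(\kappa)\}$ such that:*
$$\log|\mathcal G_{r,\kappa}|\le Cn\rho,\qquad\sup_{\ell\in\mathcal K_r(\kappa)}\ \min_{g\in\mathcal G_{r,\kappa}}D(f_\ell\|g)\le C\rho.$$

*Proof.* We construct a partition with $\log M\le Cn\rho$ and the following property: if $\delta$ is the difference of two elements of one cell, then $\operatorname{Var}_\ell(F_\delta)\le C\rho$ for all $\ell\in\mathcal K_r(\kappa)$. By (1) and the convexity of $\mathcal K_r(\kappa)$, it is then enough to pick one element in each cell.

*Case $n\le d^2$.* Here $r\ge4$ and $\rho\le1$. We intersect the partitions of Lemma 5.1 for $(s,\eta)=(1,d\rho)$ and $(s,\eta)=(2,d\sqrt\rho)$. As $\|\delta'\|\le2\kappa$, inequality (7) bounds the variance by $C\rho$.

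Notice that $\sqrt{d/\rho}=n\rho$. The first partition therefore has $\log M\le Cn\rho$. The second has $\log M\le Cn\rho\cdot\rho^{1/4}$ if $r\ge5$, with the additional factor $\log^{3/2}(2d)$ if $r=4$. In the latter case, $n\ge n_4(d)$ means exactly that $\rho^{1/4}\log^{3/2}(2d)\le1$.

*Case $d^2<n<d^{2r+1}$.* Here again $r\ge4$. Let $m=(n/d^2)^{1/(2r-1)}$. Lemma 5.1 with $s=1$ and $\eta=m^{1-r}$ gives $\log M\le Cdm=Cn\rho$. By (8), the variance is at most $Cm^{2-2r}/d=C\rho$.

*Case $n\ge d^{2r+1}$.* Let $m=n^{1/(2r+1)}\ge d$. For each $i$, we partition according to $\ell_i$ with diameter $m^{-r}$. We also partition according to its primitive, which lies in a ball of $W^2_{r+1}$, with diameter $m^{-r-1}$. Then $\log M\le Cdm=Cn\rho$. By (9), the variance is at most $C(dm^{-2r}+d^3m^{-2r-2})\le C\rho$. ∎

### 5.3 *Proof of Theorem 3.1*

We follow (Yang & Barron 1999). By convexity and the chain rule, for every $g$ with $\pi(g)>0$:
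$$\mathbb E_\ell D(f_\ell\|\hat f_n)\le\frac1{n+1}\,D\Big(f_\ell^{\otimes(n+1)}\,\Big\|\,\sum_{g'}\pi(g')\,g'^{\otimes(n+1)}\Big)\le\frac{\log(1/\pi(g))}{n+1}+D(f_\ell\|g).$$
Take $K=\lceil\kappa\rceil$ and $g\in\mathcal G_{r,K}$ with $D(f_\ell\|g)\le C\rho$. Then $\log(1/\pi(g))\le(r+K)\log2+Cn\rho$. Since $n\rho\ge1$, the theorem follows. ∎

## 6 PROOF OF THE LOWER BOUND

### 6.1 *Reduction to variance bounds*

Let $z\mapsto\delta^z$ be a linear map from $\mathbb R^N$ to families of functions, and write $F_z=F_{\delta^z}$. We say that $z\in\{-1,0,1\}^N$ is *dense* if at least $N/8$ of its entries are non-zero. The total variation distance is denoted by $\mathrm{TV}$.

**Lemma 6.1.** *Let $\ell^0\in\mathcal K_r(\kappa/2)$, $0<\varepsilon\le1$ and $A\ge1$. Assume that:*

1. *$n\varepsilon^2\le AN$, and $\delta^z\in\mathcal K_r(A)$ for all $z\in[-1,1]^N$;*
2. *$\operatorname{Var}_\ell(F_z)\le A\varepsilon^2$ for all $z\in[-1,1]^N$ and $\ell\in\mathcal K_r(\kappa)$;*
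3. *$\operatorname{Var}_\ell(F_z)\ge\varepsilon^2/A$ for all dense $z$ and all $\ell\in\mathcal K_r(\kappa)$ with $\mathrm{TV}(f_\ell,f_{\ell^0})\le1/A$.*

*Then there is $c'=c'(A,\kappa)>0$ such that every density estimator satisfies $\sup_{\ell\in\mathcal K_r(\kappa)}\mathbb P_\ell(H^2(f_\ell,\tilde f_n)\ge c'\varepsilon^2)\ge0.15$.*

*Proof.* Let $\alpha\le\min(1,\kappa/(2A))$ be a small constant. For $z\in[0,1]^N$, the family $\ell^z=\ell^0+\alpha\delta^z$ belongs to $\mathcal K_r(\kappa)$. By (1), $D(f_{\ell^z}\|f_{\ell^0})\le A\alpha^2\varepsilon^2/2$. For small $\alpha$, Pinsker's inequality shows that condition 3 applies to every $\ell^z$.

There is a set $\Omega\subset\{0,1\}^N$ containing $0$, with $\log|\Omega|\ge(N/8)\log2$, in which the difference of any two distinct elements is dense. For $N\ge8$ this is the Varshamov-Gilbert bound (Tsybakov 2009, Lemma 2.9). For $N<8$ we take two opposite vertices.

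Let $\omega\ne\omega'$ belong to $\Omega$, and let $f,f'$ be the corresponding densities. Set $T=F_{\omega'-\omega}-\int F_{\omega'-\omega}f$. By (1),
$$\alpha\varepsilon^2/A\le\int Tf'\le A\varepsilon^2.$$
With condition 2, this gives $\int T^2(f+f')\le3A^2\varepsilon^2$. By the Cauchy-Schwarz inequality,
$$\frac{\alpha\varepsilon^2}A\le\int T\,(\sqrt{f'}-\sqrt f)(\sqrt{f'}+\sqrt f)\le\sqrt6\,A\varepsilon\,H(f,f').$$
Hence the events $E_\omega=\{H(f_{\ell^\omega},\tilde f_n)<\alpha\varepsilon/(2\sqrt6A^2)\}$, $\omega\in\Omega$, are disjoint.

Birgé's lemma (Massart 2007, Corollary 2.18) states that, for disjoint events,
$$\min_{\omega\in\Omega}\mathbb P_{\ell^\omega}(E_\omega)\le\max\Big(\frac{2e}{2e+1},\ \frac{n\max_\omega D(f_{\ell^\omega}\|f_{\ell^0})}{\log|\Omega|}\Big).$$
By condition 1, the second term is at most $1/2$ for small $\alpha$. Since $2e/(2e+1)<0.85$, the proof is complete. ∎

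It remains to verify conditions 1–3, with $A$ depending only on $r$ and $\kappa$, and with $\varepsilon^2\ge c\rho$.

### 6.2 *The case $\sqrt d\le n\le d^2$*

We take $\ell^0=0$ and
$$b=\lfloor(d^2/n)^{1/3}\rfloor\in[1,\sqrt d],\qquad N=\Big\lfloor\frac{d+1}{2b}\Big\rfloor\ge\frac{d+1}{4b},\qquad\varepsilon^2=\frac{b^2}d.$$
Then $\rho/4\le\varepsilon^2\le1$ and $n\varepsilon^2\le d/b\le4N$.

Set $w_i=z_k\,b^2\sin^2(\pi i/(2b))$ for $2b(k-1)\le i\le2bk$ and $1\le k\le N$, and $w_i=0$ for larger $i$. We define $\delta^z$ by (6) with $W_i(t)=w_it$. The second differences of $w$ are bounded by $\pi^2/2$, so condition 1 holds. Condition 2 follows from (7), since $\|W'\|\le b^2$ and $W''=0$.

By (10), $F_z$ equals $-\sum_{i=1}^{d+1}(w_i-w_{i-1})S_i$ up to a constant. Under $f_{\ell^0}$, the spacings have the Dirichlet distribution with all parameters equal to $1$. For dense $z$, the variance of $F_z$ under $f_{\ell^0}$ is thus
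$$\sigma_0^2=\frac{\sum_i(w_i-w_{i-1})^2}{(d+1)(d+2)}\ge\frac{(N/8)\,2b^3}{(d+1)(d+2)}\ge\frac{\varepsilon^2}{32}.$$
Here we used that, on a block with $z_k\neq0$, $|w_i|$ goes from $0$ to $b^2$ and back in $2b$ steps.

A non-constant linear function of a uniform point of $\triangle$ has a log-concave density. A log-concave density on $\mathbb R$ with variance $\sigma_0^2$ is bounded by $1/\sigma_0$ (Lovász & Vempala 2007, Lemma 5.5). So $F_z$ falls in any given interval of length $\sigma_0/2$ with probability at most $1/2$ under $f_{\ell^0}$. If $\mathrm{TV}(f_\ell,f_{\ell^0})\le1/4$, this probability is at most $3/4$ under $f_\ell$. Hence $\operatorname{Var}_\ell(F_z)\ge\sigma_0^2/64$, which is condition 3.

### 6.3 *A density with spread-out coordinates*

Under the uniform distribution on $\triangle$, each coordinate fluctuates by at most about $d^{-1/2}$. For $n>d^2$ we use a base density with fluctuations of order one. Assume that $d\ge100$, and let $k=\lceil8d/17\rceil$ and $d_0=d-2k$. Then $d/17-2\le d_0\le k/8$.

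The function $\Lambda(t)=e^t\big(1-(1-8t)_+^{r+2}\big)$ is of class $C^{r+1}$, with $\Lambda(0)=0$ and $\Lambda'\ge1$. We set
$$\ell_i^0(t)=\begin{cases}\log\Lambda'(t)&\text{if }i\le k,\\0&\text{if }k<i\le d-k,\\\log\Lambda'(1-t)&\text{if }i>d-k,\end{cases}\qquad\qquad\kappa_r=2\,\|\log\Lambda'\|_{(r)}.$$
Thus $\ell^0\in\mathcal K_r(\kappa/2)$ for $\kappa\ge\kappa_r$.

**Lemma 6.2.** *Let $k+2\le i\le d-k-1$. Under $f_{\ell^0}$, the density of $(X_{i-1},X_{i+1})$ at any point $(u,v)$ with $3/8\le u<v\le5/8$ is at least $\frac14k^2(v-u)e^{-k(v-u)}$.*

*Proof.* Integrating out the first and last $k$ coordinates shows that $(X_{k+1},\dots,X_{d-k})$ has a density proportional to $\Lambda(y_1)^k\Lambda(1-y_{d_0})^k$ on the ordered points of $[0,1]^{d_0}$. This density can be written as $g\theta/\int g\theta$, where:

- $g(y)=k^{d_0-1}e^{-k(y_{d_0}-y_1)}$ is the density of an increasing sequence with $y_1$ uniform on $[0,1]$ and independent exponential spacings of rate $k$;
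- $0\le\theta\le1$, with $\theta=1$ on the set $\{1/8\le y_1,\ y_{d_0}\le7/8\}$.

The density is therefore at least $g$ on this set. Integrating over the remaining coordinates gives the lower bound
$$k^2(v-u)e^{-k(v-u)}\ \mathbb P(G_1\le u-1/8)\ \mathbb P(G_2\le7/8-v),$$
where $G_1$ and $G_2$ are sums of at most $d_0$ exponential spacings. Their means are at most $1/8$, so each probability is at least $1/2$ by Markov's inequality. ∎

### 6.4 *The case $n>d^2$*

Fix a smooth function $\chi$ supported in $(0,1)$, with $\int\chi=0$ and $\chi'=1$ on $[1/4,3/4]$. For an integer $m\ge1$ and $1\le j\le m$, let
$$\chi_j(t)=m^{-r}\chi\big(8m(t-7/16)-j+1\big).$$
These functions are supported in $m$ consecutive intervals of length $1/(8m)$, which make up $[7/16,9/16]$.

Assume first that $d\ge100$, and take $\ell^0$ from Section 6.3. Let $\mathcal I=\{k+2,k+5,\dots\}\cap[k+2,d-k-1]$, so that $|\mathcal I|=\lfloor d_0/3\rfloor\ge cd$. We set
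$$m=\lceil n\rho/d\rceil,\qquad N=m\,|\mathcal I|,\qquad\varepsilon^2=\min\big(dm^{-2r},\ m^{2-2r}/d\big)\le1.$$
The expression for $\varepsilon^2$ equals $\rho$ when $m$ is replaced by $n\rho/d\ge1$. Hence $4^{-r}\rho\le\varepsilon^2\le\rho$ and $n\varepsilon^2\le dm\le CN$.

We define $\delta^z$ by (6), with $W_i=\sum_jz_{i,j}\chi_j$ for $i\in\mathcal I$ and $W_i=0$ otherwise. Then $\delta_i^z=-2W_i$ and $\delta^z_{i\pm1}=W_i$ for $i\in\mathcal I$, and the other components vanish. We have
$$\|W_i\|_{(r)}\le C,\qquad\|W\|+\|\delta^z\|\le Cm^{-r},\qquad\|W'\|\le Cm^{1-r},\qquad\|\Delta\|\le Cm^{-r-1}.$$
This gives condition 1. Condition 2 follows from (8) if $m\le d$, and from (9) if $m\ge d$.

We turn to condition 3. Given $(X_j,\ j\notin\mathcal I)$, the variables $X_i$, $i\in\mathcal I$, are independent under $f_\ell$. The conditional density of $X_i$ on $[X_{i-1},X_{i+1}]$ is at least $e^{-\kappa}$ times the uniform one. Therefore
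$$\operatorname{Var}_\ell(F_z)\ge4e^{-\kappa}\,\mathbb E_\ell G,\qquad G=\sum_{i\in\mathcal I}\nu_i(X_{i-1},X_{i+1}),$$
where
$$\nu_i(u,v)=\frac{\mathbf 1_{\{v-u\le1/d\}}}{v-u}\ \min_{a\in\mathbb R}\int_u^v(W_i-a)^2.$$
Since $\nu_i\le\min(\|W\|,\|W'\|/d)^2$, we have $0\le G\le C\varepsilon^2$.

To bound $\mathbb E_{\ell^0}G$ from below, we cut the middle half of the $j$-th interval into $\lceil d/m\rceil$ pieces $B$ of equal length $\lambda$. This length satisfies
$$\frac1{32\max(m,d)}\le\lambda\le\frac1{16d}.$$
On such a piece, $W_i$ is affine with slope $8m^{1-r}z_{i,j}$, so
$$\min_a\int_B(W_i-a)^2=\tfrac{16}3\,m^{2-2r}\lambda^3z_{i,j}^2.$$
The minimum in $\nu_i(u,v)$ is at least the sum of these minima over the pieces contained in $[u,v]$.

Now apply Lemma 6.2 with $u$ within $1/(3d)$ to the left of $B$, and $v$ within $1/(3d)$ to its right. This gives
$$\mathbb E_{\ell^0}\left[\frac{\mathbf 1\{B\subset[X_{i-1},X_{i+1}],\ X_{i+1}-X_{i-1}\le1/d\}}{X_{i+1}-X_{i-1}}\right]\ge\frac{k^2}{4e}\cdot\frac1{9d^2}\ge c.$$
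There are $1/(16m\lambda)$ pieces for each $j$. For dense $z$, we obtain
$$\mathbb E_{\ell^0}G\ge c\,m^{1-2r}\lambda^2\sum_{i,j}z_{i,j}^2\ge c\,d\,m^{2-2r}\lambda^2\ge c\,\varepsilon^2.$$
Finally, $\mathbb E_\ell G\ge\mathbb E_{\ell^0}G-C\varepsilon^2\,\mathrm{TV}(f_\ell,f_{\ell^0})$. So condition 3 holds for $A$ large enough.

It remains to treat $d<100$, where $\rho\le100\,n^{-2r/(2r+1)}$. We take $\ell^0=0$, $N=m=\lceil n^{1/(2r+1)}\rceil$ and $\varepsilon=m^{-r}$. Let $\delta_1^z=\sum_jz_j\chi_j$, and $\delta_i^z=0$ for $i\ge2$. Conditions 1 and 2 are immediate. For every $\ell\in\mathcal K_r(\kappa)$, the density of $X_1$ is at least $c$ on $[7/16,9/16]$. Since $\int\delta_1^z=0$, we get $\operatorname{Var}_\ell(F_z)\ge c\int(\delta_1^z)^2\ge c\varepsilon^2$ for dense $z$. This proves condition 3 and completes the proof of Theorem 3.2. ∎

## 7 CONCLUSIONS

For ordered vectors with a product-form density, we have found the minimax Kullback-Leibler rate jointly in the sample size and the dimension, when $r\ge5$, $\kappa\ge\kappa_r$ and $n\ge\sqrt d$. The rate is $d^{1/3}n^{-2/3}$ up to $n=d^2$, and it becomes linear in $d$ only from $n=d^{2r+1}$ on.

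Several questions remain open. For $\kappa<\kappa_r$ and $n>d^2$, we have proved only the upper bound. For $r=3$ and $r=4$, the two bounds are shown to match only when $n\ge n_r(d)$, and we have not treated $r\le2$. It would also be useful to reach the rate $\rho_r(n,d)$ with an estimator that is easy to compute, such as a likelihood method penalizing the differences between neighbouring functions $\ell_i$.
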